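# Multifacility Ordered Median Problems on Networks: How Small Can an Identifiable Dominating Set Be?

Claude

*Autonomous unpublished manuscript*

Kalcsics, Nickel and Puerto showed that, for $\Lambda=(a,\dots,a,b,\dots,b)$, the $O(N^2M^3)$ pseudo-equilibria of a network with $M$ nodes and $N$ edges form a finite dominating set (FDS) for the ordered $p$-median problem. We prove that no polynomial time algorithm finds an FDS of smaller worst-case order unless P = NP, even if the set is tailored to the individual instance. This holds for all fixed $0<a<b$, on general node-weighted networks with $p$ in the input, provided that $a$ fills a constant fraction of $\Lambda$. Assuming NP ≠ RP, we also determine the optimal orders for the $p$-center and $k$-centrum problems. For nondecreasing vectors with a fixed number $q+1$ of blocks of linear length, the optimal order is $N^{q+1}M^{2q+1}$ unless P = NP. Consequently, the general convex problem has no FDS computable in polynomial time unless P = NP.

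## 1. INTRODUCTION

Since the work of Hakimi [2], continuous location problems on networks have usually been solved by first listing finitely many points that include an optimal solution. Hooker et al. [3] survey such finite dominating sets. The nodes suffice for ordered median problems with nonincreasing $\lambda$-weights [9], and nodes and equilibria suffice for the $p$-center problem [6]. Kalcsics, Nickel and Puerto [5], generalizing Pérez-Brito et al. [12], proved that the pseudo-equilibria suffice when $\Lambda$ consists of two constant blocks. Tang et al. [15] extended this result and asked whether the convex problem has an FDS of polynomial size.

The closest lower bound is that of Puerto and Rodríguez-Chía [13]: the problem with unrestricted $\Lambda$ has no FDS of polynomial size, even on paths. A counting bound of this kind necessarily concerns one set that must serve many instances, because a single instance always has an FDS of $p$ points. It does not apply to a procedure that inspects the instance and then discards useless candidates. As stressed in [5], however, an FDS is useful only if it can be *identified*. In this paper, we determine how small an efficiently identifiable FDS can be.

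Let $\mathcal N$ be a connected undirected network with $M$ nodes, $N$ edges, positive edge lengths and node weights $w_v\ge0$. All data are rationals written in binary, and $p$ is part of the input. A solution $X$ consists of $p$ points of $\mathcal N$, not necessarily distinct. Put $d_v(X)=w_v\,d(v,X)$, and sort these numbers as $d_{(1)}(X)\le\dots\le d_{(M)}(X)$. The objective to be minimized is
$$\mathrm{OM}_\Lambda(X)=\sum_{i=1}^M\lambda_i\,d_{(i)}(X).$$

An **FDS algorithm** is a deterministic algorithm that receives the whole instance, including $\Lambda$ and $p$, and writes a list of rational points containing all points of at least one optimal solution.

Suppose that $\Lambda$ has $k=\Omega(M)$ entries $a$ followed by $s=M-k\ge1$ entries $b$. Here $a,b\ge0$ are fixed rationals, not both zero, and $k$ is computable in time polynomial in $M$. The best worst-case list size of a polynomial time FDS algorithm is then as follows.

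| Case | Optimal order | Attained by | Assumption |
|---|---|---|---|
| $a\ge b$ | $M$ | nodes [9] | none |
| $0<a<b$, e.g., $p$-centdian | $N^2M^3$ | pseudo-equilibria [5] | P ≠ NP |
| $a=0$, $s\ge2$ (centrum) | $N^2M^3$ | pseudo-equilibria [5] | NP ≠ RP; P ≠ NP if $s=\Omega(M)$ |
| $a=0$, $s=1$ ($p$-center) | $NM^2$ | nodes and equilibria [6] | NP ≠ RP |

The bound in [5] is $O(NM(K+M^2))$, where $K=O(NM^2)$ is the number of equilibria. The lower bound in the first row is immediate: take unit weights and let $p$ be the number of positive entries of $\Lambda$. The other lower bounds are proved here, for sparse as well as dense networks.

Section 2 treats nondecreasing vectors with any fixed number of values. Section 3 handles the center and centrum objectives, and Section 4 gives conclusions.

## 2. A LOWER BOUND FOR THE ORDERED $p$-MEDIAN PROBLEM

Fix $q\ge1$ and rationals $0\le a_0<a_1<\dots<a_q$, scaled to be integers. Put $\Delta_r=a_r-a_{r-1}$. For each large $M$, let $\Lambda_M$ consist of blocks $0,\dots,q$, where block $r$ has $s_r\ge1$ entries $a_r$. The sizes $s_r$ are assumed computable in time polynomial in $M$. Write $k_r=s_0+\dots+s_{r-1}$.

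A block is *long* if $s_r=\Omega(M)$. The family $(\Lambda_M)$ is **regular** if blocks $0,\dots,q-1$ are long and some long block $\kappa$ has $a_\kappa>0$. We fix a regular family throughout this section, and implied constants may depend on it.

**Example 1.** *Take a path $v_1,v_2,v_3,v_4$ with edge lengths $2t,100,20$, where $1\le t\le2$. Let the weights be $1,1,1,\frac12$, and let $p=2$ and $\Lambda=(0,0,1,1)$. One optimal facility is the midpoint of $[v_1,v_2]$. The other lies on $[v_3,v_4]$ at the distance $y$ from $v_3$ that minimizes $\max\{t,y\}+(20-y)/2$, namely $y=t$. Thus a range created on one edge is copied into a position on another.*

We will let a Boolean formula decide which edges and nodes play these roles. The position of a single facility will then reveal a prescribed linear hash of a satisfying assignment. Each candidate omitted from an FDS excludes a hash value, and repeated exclusions recover the assignment.

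We first introduce a language for describing the networks.

**Definition 1.** A *site* is a connected network with positive integer edge lengths and two nodes $g,g'$, possibly equal, called its *poles*. Given disjoint sites $S_1,\dots,S_p$, a *configuration* $x$ consists of one point $x_j$ in each $S_j$. For a node $v$ of $S_j$, let $\langle v\rangle$ denote the distance within $S_j$ from $v$ to $x_j$.

A *port* is a pair $(v,o)$ of a site node and an integer *offset*. A *term* is a function $f(x)=\min\{o+\langle v\rangle\}$, where the minimum runs over one to three ports at distinct nodes.

A **site program** consists of sites, one of which is a single node, nonempty groups of terms $G_1,\dots,G_q$, and criteria $F_0,\dots,F_h$ of the following form:

- $F_0$ is the sum of $\langle g\rangle+\langle g'\rangle$ over all sites.
- Each $F_i$, $i\ge1$, is a possibly empty combination of terms, called *plain*, with positive integer coefficients. In addition, for each $r$, exactly one of these criteria contains the summand
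$$\Gamma_r=\Delta_r\max_{f\in G_r}f+a_{r-1}\sum_{f\in G_r}f .$$

Different occurrences of a term count as different terms. The *order* of the program is the number of site nodes, plus the number of terms, plus $4p$.

**Lemma 2.** *Consider a site program whose order is smaller than every long block of $\Lambda_M$. In polynomial time one can build a weighted network with $M$ nodes, consisting of the sites and $O(M)$ further edges, with the following property. If $(F_0,\dots,F_h)$ has a unique lexicographic minimizer $x^*$, then $x^*$ is the unique optimal solution of the ordered $p$-median problem.*

**Proof.** Let the integer $E\ge1$ bound the total length of each site and the absolute value of each offset. Every term is at most $2E$ in absolute value, which gives an integer bound $Q\ge1$ on all $|F_i|$. Put $B=4Q+1$.

Site nodes get weight $0$ and *level* $0$. We add further nodes, called *clients*:

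| Client | Ports | Weight | Level |
|---|---|---|---|
| one per plain term, with coefficient $c$ in $F_i$ | those of the term | $cB^{h-i}$ | $2\kappa+1$ |
| one per term of $G_r$, with $\Gamma_r$ in $F_i$ | those of the term | $a_\kappa B^{h-i}$ | $2r$ |
| four *guards* per site | $(g,0)$ for two, $(g',0)$ for two | $W$ | $2\kappa+1$ |
| *fillers* | the single-node site, offset $0$ | $1$ | in $\{1,3,\dots,2q+1\}$ |

Choose the fillers so that there are $M$ nodes and, for $r=1,\dots,q$, exactly $k_r+1$ of them have level at most $2r$. The hypothesis on the order makes this possible. Let $\bar w$ be the total weight of the clients other than guards, and set
$$C=(2q+2)a_qM,\qquad W=8C\bar wB^h,\qquad L=5WE,\qquad \rho=CL/W .$$
For each port $(v,o)$ of a client of weight $w$ and level $\mu$, join the client to $v$ by an edge of length $\mu L/w+o$. Also join consecutive sites, at poles, by edges of length $L$. Then

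$$\text{guard edges have length in }(E,\rho],\quad\text{and all other new edges have length at least }7\rho.\tag{1}$$

Let $V_\mu$ be the set of nodes of level $\mu$, and define
$$\Psi(X)=\sum_{r=0}^q a_r\sum_{v\in V_{2r+1}}d_v(X)+\sum_{r=1}^q\Big(\Delta_r\max_{v\in V_{2r}}d_v(X)+a_{r-1}\sum_{v\in V_{2r}}d_v(X)\Big).$$
This is the scalar product of $(d_v(X))$ with a permutation of $\Lambda_M$. Since $\Lambda_M$ is nondecreasing, $\mathrm{OM}_\Lambda\ge\Psi$ everywhere.

*(i) Values at configurations.* Every new edge is longer than $E$. Hence a shortest path from a client to a configuration $x$ stays in the first site it enters. The weighted distance of the client is therefore $\mu L+wf(x)$, where $f$ is the term given by its ports. As $|wf|\le2WE<L/2$, the nodes are sorted by level. Thus
$$\mathrm{OM}_\Lambda(x)=\Psi(x)=\text{const}+a_\kappa\Phi(x)\le CL,\qquad \Phi=2WF_0+\sum_{i=1}^hB^{h-i}F_i .$$

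*(ii) Every minimizer $X$ of $\Psi$ is a configuration.* Since $\Psi(X)\le CL$, each guard is within distance $\rho$ of $X$, and so is each site. Different sites are at least $7\rho$ apart. Hence each $S_j$ has exactly one facility $x_j$ within distance $\rho$. This facility is within $3\rho$ of the guards of $S_j$, whereas all others are at least $6\rho$ away.

Suppose that $x_j\notin S_j$. Then $x_j$ lies on a new edge, at distance $\tau\in(0,\rho]$ from an endpoint $v\in S_j$. Move it to $v$. At least three guards get closer by $\tau$, and the fourth gets farther by at most $\tau$. The other clients increase $\Psi$ by at most $a_q\bar w\tau<2W\tau$. So $\Psi$ decreases, a contradiction.

*(iii) The only minimizer of $\Phi$ is $x^*$.* Choose an edge in each nontrivial site, and let $y_j$ be the distance of $x_j$ along it from one end. Cut the resulting box by all hyperplanes on which some $y_j\pm y_{j'}$, $j\ne j'$, or some $2y_j$ is an integer. Every $F_i$ is affine on each closed cell.

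The vertices of the cells are half-integral. Indeed, suppose that a coordinate has residue $\theta\notin\{0,\frac12\}$ modulo 1. Slightly increasing all coordinates of residue $\theta$, and equally decreasing those of residue $-\theta$, preserves every hyperplane through the point. So the point is not a vertex. It follows that every $F_i$ is half-integral at vertices.

The unique lexicographic minimizer $x^*$ is a vertex. Let $x$ be another vertex, in any box, and let $i$ be the first index with $F_i(x)\ne F_i(x^*)$. Then
$$\Phi(x)-\Phi(x^*)\ge\tfrac12B^{h-i}-2Q\,\frac{B^{h-i}-1}{B-1}>0 .$$
Since $\Phi$ is affine on cells, (iii) follows.

Thus $x^*$ is the only minimizer of $\Psi$. Since $\mathrm{OM}_\Lambda\ge\Psi$, with equality at $x^*$, the lemma is proved. ∎

We now construct the candidate points. Let $n\ge2$ and $m$ be powers of two with $n\le m\le n^2$. Put $[n]=\{0,\dots,n-1\}$ and
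$$H=\{(u,u\oplus c):u\in[n],\ 0\le c<m/n\},\qquad \sigma=n^{4q+4},\qquad D=(3a_q+10)\sigma,$$
where $\oplus$ is bitwise addition modulo 2. Note that $|H|=m$.

For $r=0,\dots,q$, the **selector** $R_r$ is a site with poles $g_r,g'_r$ and further nodes $z_r,z'_r$ and $\alpha_{ru},\alpha'_{ru}$, $u\in[n]$. Its edges are:

- $[g_r,\alpha_{ru}]$ and $[\alpha'_{ru},g'_r]$, of length $2D$;
- $[\alpha_{ru},\alpha'_{ru'}]$ for $(u,u')\in H$, of length $2D$;
- $[z_r,\alpha_{ru}]$, of length $2D+n^{4r+1}u$;
- $[z'_r,\alpha'_{ru}]$, of length $2D+n^{4r+3}u$.

On an edge of the second kind we use the coordinate $y\in[-D,D]$, measured from the midpoint toward the primed end. At such a point,
$$\langle g_r\rangle=3D+y,\qquad\langle g'_r\rangle=3D-y.\tag{2}$$

A **label** $\zeta$ consists of $(u_r,u'_r)\in H$ and $i_r\in[n]$ for $0\le r\le q$, together with $j_r\in[n]$ for $0\le r<q$. Encoding $(u,u\oplus c)$ by $(u,c)$, we identify labels with the vectors of $\mathbb F_2^\beta$, where
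$$2^\beta=m^{q+1}n^{2q+1}.$$
For a label, define
$$A_r=n^{4r}(i_r+nu_r),\qquad A'_r=n^{4r+2}(j_r+nu'_r)\quad(r<q),$$
$$t_1=\tfrac12(A_0+A'_0),\qquad t_{r+1}=A_r+A'_r-t_r\quad(1\le r<q),$$
$$\eta_0=t_1-A_0,\qquad\eta_r=t_r-A_r\quad(1\le r\le q).$$
The sum of all $A_r$ and $A'_r$ is less than $\sigma$, so $|t_r|,|\eta_r|<\sigma$. Let $x_r(\zeta)$ be the point with coordinate $\eta_r$ on the *selected edge* $[\alpha_{ru_r},\alpha'_{ru'_r}]$.

**Lemma 3.** *The point $x_q(\zeta)$ determines $\zeta$. The point $x_0(\zeta)$ determines $(u_0,u'_0,i_0,j_0)$.*

**Proof.** The point $x_q(\zeta)$ is interior to its edge, so it determines $u'_q$ and $\eta_q$. We have $\eta_q=\sum_\gamma\varepsilon_\gamma c_\gamma n^\gamma$, where the digits $c_0,c_1,\ldots\in[n]$ are $i_0,u_0,j_0,u'_0,\dots,i_q,u_q$. The coefficients do not depend on $\zeta$, and $|\varepsilon_\gamma|$ is $\frac12$ for $\gamma<4$ and $1$ otherwise. If two digit sequences differ, their highest differing digit contributes more to the difference than all lower digits together. Hence $\eta_q$ determines the digits. The same argument applies to $\eta_0=(A'_0-A_0)/2$. ∎

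Next, let $\varphi$ be a formula in conjunctive normal form with variables $\chi_1,\dots,\chi_\nu$, $\nu\le n$, and at most $n$ clauses of at most three literals each. Let $P\in\mathbb F_2^{\beta\times\nu}$.

The map $\xi\mapsto P\xi$ has a circuit with $O(n)$ gates, by a grouping device that goes back to Lupanov [8]. Split the rows into at most $4q+3$ batches of at most $\log_2n$ rows. Within a batch, add up the variables with each column pattern, obtaining at most $n$ sums. The first output is the total of the sums whose pattern starts with 1. Adding in pairs the sums whose patterns differ only in the first bit gives the corresponding sums for the remaining rows. Their number halves at each step, so the batch needs $O(n)$ gates.

With $O(n)$ more gates, binary decoders compute all *indicators* $[u_r=u]$, $[u'_r=u]$, $[i_r=i]$ and $[j_r=j]$ of the label $P\xi$. Add to $\varphi$ a variable and defining clauses for each gate, and the clause $\chi\vee\neg\chi$ for every variable $\chi$. The resulting formula $\varphi_P$ has $O(n)$ clauses of at most three literals. Its satisfying assignments are exactly the unique extensions of those of $\varphi$.

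Our program has as sites the selectors, a single node, and one edge $[\chi^0,\chi^1]$ of length $5D$ for each variable $\chi$ of $\varphi_P$, with its ends as poles. It uses the following terms.

- A *clause term* for each clause, with port $(\chi^1,0)$ for a literal $\chi$ and port $(\chi^0,0)$ for a literal $\neg\chi$.
- The *edge terms* $\min\{\langle\alpha_{ru}\rangle,\langle[u_r=u]^0\rangle\}$ and $\min\{\langle\alpha'_{ru}\rangle,\langle[u'_r=u]^0\rangle\}$, for all $r$ and $u$.
- The *left terms* of $R_r$: $\ \min\{n^{4r}i+\langle z_r\rangle,\langle[i_r=i]^0\rangle\}-3D$, for $i\in[n]$.
- The *right terms* of $R_r$, $r<q$: $\ \min\{n^{4r+2}j+\langle z'_r\rangle,\langle[j_r=j]^0\rangle\}-3D$, for $j\in[n]$.

The group $G_r$ consists of the right terms of $R_{r-1}$ and the left terms of $R_r$. The group $G_1$ also contains the left terms of $R_0$. After $F_0$, the criteria are
$$F_1=\sum\text{clause terms},\qquad F_2=\sum_{\gamma=1}^\nu2^{\nu-\gamma}\langle\chi_\gamma^0\rangle,\qquad F_3=\sum\text{edge terms},$$
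$$F_{3+r}=\Gamma_r+a_{r-1}\big(\langle g_{r-1}\rangle+\langle g'_r\rangle\big)\quad(1\le r\le q),\qquad F_{q+4}=\langle g'_q\rangle,$$
except that $F_4$ has the additional summand $a_0\langle g'_0\rangle$. Summands with coefficient zero are omitted.

**Lemma 4.** *Let $\varphi$ be satisfiable, and let $\xi$ be its lexicographically least satisfying assignment. Then the program has a unique lexicographic minimizer, and its point in $R_r$ is $x_r(P\xi)$ for every $r$.*

**Proof.** We minimize the criteria in turn. The criterion $F_0$ confines each facility to the shortest paths between its poles. These include all variable edges and all selector edges of the second kind.

Next, $F_1=0$ exactly when the variable facilities lie at endpoints and encode a satisfying assignment of $\varphi_P$. Among these, $F_2$ selects the extension of $\xi$. From now on, the label is $P\xi$.

Call an edge, left or right term *active* if its indicator is true. Inactive edge terms equal $0$, and inactive left and right terms equal $-3D$. The two active edge terms of $R_r$ sum to at least $2D$, with equality exactly on the selected edge. Hence $F_3$ puts the facility of each $R_r$ on that edge, at some coordinate $y_r$.

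Call $A_r+y_r$ and $A'_r-y_r$ the *nominal values* of the active left and right terms of $R_r$. They arise from the direct routes out of $z_r$ and $z'_r$. A route through the opposite end of the selected edge has length at least $4D$, and the variable port is at distance $5D$ from its facility. So each of these terms is the minimum of its nominal value and a number that is at least $D$. Nominal values are less than $D+\sigma$. Therefore
$$\text{each such term is nominal, or is at least }D\text{ and less than }\sigma\text{ below its nominal value.}\tag{3}$$

Let $T_r$ be the largest nominal value in $G_r$:
$$T_1=\max\{A_0+y_0,\ A'_0-y_0,\ A_1+y_1\},\qquad T_{r+1}=\max\{A'_r-y_r,\ A_{r+1}+y_{r+1}\}.$$
If all active terms of $G_r$ are nominal, as they are when $T_r<\sigma$, then (2) gives $F_{3+r}=C_r+\Delta_rT_r$ with $C_r$ independent of $y$. Otherwise, since $G_r$ has at most three active terms, (3) gives
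$$F_{3+r}\ge C_r+\Delta_rD-3a_{r-1}\sigma\ge C_r+\Delta_r\sigma .$$
So minimizing $F_{3+r}$ amounts to minimizing $T_r$ whenever the minimum of $T_r$ is below $\sigma$.

The minimum of $T_1$ is $t_1<\sigma$, attained exactly when $y_0=\eta_0$ and $y_1\le\eta_1$. Subject to $y_r\le\eta_r$, the minimum of $T_{r+1}$ is $A'_r-\eta_r=t_{r+1}<\sigma$, attained exactly when $y_r=\eta_r$ and $y_{r+1}\le\eta_{r+1}$. Finally, $F_{q+4}=3D-y_q$ forces $y_q=\eta_q$. ∎

The program has order $O(n)$. Apply Lemma 2 with $M$ a sufficiently large constant multiple of $n$, and call the instance $I(\varphi,P)$. It has $N=\Theta(m)$ edges. Since $h=q+4$ and $Q=2^{O(n)}$, all its numbers have $O(n)$ bits.

### 2.1. An Algorithm for Satisfiability Based on a Small FDS

We now prune a list of partial assignments by excluding one pattern at a time. This idea comes from the theory of membership comparable sets; see Beigel et al. [1], Ogihara [10] and, for patterns of logarithmic length, Sivakumar [14]. Singling out an assignment by lexicographic weights is also standard; see Krentel [7]. We prove the version that we need.

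**Lemma 5.** *Given a set $\mathcal L\subseteq\mathbb F_2^\gamma$ with $|\mathcal L|\ge4^\beta$, one can find in polynomial time a linear map that sends $\mathcal L$ onto $\mathbb F_2^\beta$.*

**Proof.** For any list of nonzero vectors, we can find a linear form that equals 1 on at least half of them. Choose its coefficients from left to right. Each coefficient settles the value on the vectors whose last nonzero entry is in that position, and one of its two choices works for at least half of those.

Choose $\beta$ forms in succession in this way, each time using the differences of the pairs in $\mathcal L$ not yet separated. With $J=|\mathcal L|$, at most $J+J^2/2^\beta$ ordered pairs then have equal images, counting the diagonal. If some value were missed, the Cauchy–Schwarz inequality would give at least $J^2/(2^\beta-1)$ such pairs. This would imply $J\le2^\beta(2^\beta-1)$, a contradiction. ∎

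**Algorithm 2.1**

**Input:** *A formula $\varphi$, and an FDS algorithm $\mathcal A$ that lists fewer than $2^\beta$ points on every $I(\varphi,P)$.*

**Output:** *A satisfying assignment, if one exists.*

1. Let $\mathcal L$ contain only the empty string.
2. **FOR** $\gamma=1,\dots,\nu$ **DO**
   - Replace each string of $\mathcal L$ by its two one-bit extensions.
   - **WHILE** $|\mathcal L|\ge4^\beta$ **DO**
     - Compute a matrix by Lemma 5, and append zero columns to obtain $P\in\mathbb F_2^{\beta\times\nu}$.
     - Run $\mathcal A$ on $I(\varphi,P)$, and find a label $\zeta$ such that $x_q(\zeta)$ is not listed.
     - Delete from $\mathcal L$ all strings with image $\zeta$.
3. **RETURN** a string of $\mathcal L$ that satisfies $\varphi$, if there is one.

**Theorem 6.** *Fix a regular family and a rational $\delta\in[1,2]$. There are a constant $c>0$ and a class of instances with $N=\Theta(M^\delta)$ for which the following holds. Unless P = NP, every polynomial time FDS algorithm lists at least*
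$$c\,N^{q+1}M^{2q+1}$$
*points on instances of this class with arbitrarily large $M$. Under the Exponential Time Hypothesis, the same holds for FDS algorithms whose running time is $2^{o(M)}$ times a polynomial in the input length.*

**Proof.** Take the instances $I(\varphi,P)$, with $m$ the largest power of two not exceeding $n^\delta$. Choose $c$ so that $cN^{q+1}M^{2q+1}\le2^\beta$ for all of them. Suppose that $\mathcal A$ lists fewer points whenever $M$ is large. Given $\varphi$, choose a sufficiently large $n$ linear in its number of variables and clauses, and run Algorithm 2.1.

By Lemma 3, an unlisted point $x_q(\zeta)$ always exists. By Lemma 5, every call of $\mathcal A$ deletes at least one string. Each round adds fewer than $4^\beta=n^{O(1)}$ strings. So there are polynomially many calls, and the remaining work is polynomial.

Suppose that $\varphi$ is satisfiable, with least satisfying assignment $\xi$. By Lemmas 2 and 4, every FDS of $I(\varphi,P)$ contains $x_q(P\xi)$. Thus $\zeta\ne P\xi$ in every call, and the current prefix of $\xi$ is never deleted. Hence the algorithm decides 3-SAT.

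This proves the first assertion. Since $M=O(n)$, an algorithm of the second kind would decide 3-SAT in time subexponential in the number of variables and clauses. By Impagliazzo et al. [4], this contradicts the Exponential Time Hypothesis. ∎

The proof shows that it is hard to guarantee the omission of even one of the points $x_q(\zeta)$. It also answers the question of Tang et al. [15] in the negative for sets that can be constructed in polynomial time, provided that P ≠ NP.

**Corollary 7.** *Unless P = NP, there is no polynomial time FDS algorithm for the ordered $p$-median problem with a nondecreasing vector $\Lambda$ given in the input.*

**Proof.** Take $\delta=1$, $a_r=r+1$, and blocks of nearly equal size. For every fixed $q$, the instances above have $O(M^2)$ bits. An algorithm whose running time is a polynomial of degree $e$ lists $O(M^{2e})$ points on them. This contradicts Theorem 6 when $3q+2>2e$. ∎

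### 2.2. A Matching Upper Bound

For $q=1$, the pseudo-equilibria of [5] match Theorem 6. For larger $q$, a standard vertex argument extends their construction.

**Proposition 8.** *For fixed $q$ and nondecreasing $\Lambda$ with $q+1$ values, an FDS of size $O(N^{q+1}M^{2q+1})$ can be computed in polynomial time.*

**Proof.** The sum of the $s$ largest of the nonnegative numbers $d_v$ equals $\min_{t\ge0}\{st+\sum_v(d_v-t)^+\}$; see Ogryczak and Tamir [11]. Hence $\mathrm{OM}_\Lambda$ is the minimum, over $t\in\mathbb R^q_{\ge0}$, of
$$a_0\sum_vd_v+\sum_{r=1}^q\Delta_r\Big((M-k_r)t_r+\sum_v(d_v-t_r)^+\Big).\tag{4}$$

Take an optimal solution. For each facility, fix an edge containing it, with coordinate $y_j$. For each node, fix its serving facility and the end through which a shortest path enters that facility's edge. Replace $d_v$ by the weighted length $\tilde d_v(y_j)$ of this route. This affine function bounds $d_v$ from above and agrees with it at the given solution. So every minimizer $(y,t)$ of the modified function (4) is an optimal solution.

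The modified function is nonnegative and piecewise affine on a domain containing no line. Its minimum is therefore attained at a point given by $p+q$ independent equations of three types: $y_j$ is at an end of its edge; $t_r=0$; or $\tilde d_v(y_j)=t_r$ with $w_v>0$. Each equation involves at most one $y_j$, and each edge carries $O(M)$ possible equations.

Use one equation per facility to eliminate $y_j$. This leaves $q$ independent equations in $t$. Each is either $t_r=0$ or comes from two equations on one edge, so it belongs to an explicit list of size $O(NM^2)$. We can thus enumerate $O((NM^2)^q)$ candidates for $t$. Given $t$, each facility is a node or one of the $O(NM)$ points satisfying an equation of the third type. ∎

For fixed $t$, expression (4) is separable over the nodes. Dynamic programming over node subsets, for each candidate $t$, therefore finds an optimal solution in time $3^M$ times a polynomial. So the time bound $2^{o(M)}$ in Theorem 6 cannot be replaced by $2^{O(M)}$.

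## 3. THE $p$-CENTER AND $k$-CENTRUM PROBLEMS

Let $\Lambda_M$ have $k=\Omega(M)$ zeros followed by $s$ ones, with $k$ computable in time polynomial in $M$. If $s=o(M)$, this family is not regular, and the clauses can no longer be enforced by a sum. We enforce them by a maximum instead.

Take the sites of Section 2 for $q=1$ and $a_1=1$, so that $D=13\sigma$. Site nodes again have weight zero. The clients are now as follows:

- One client of weight 1 and level 2 for each clause, edge, left and right term. In the edge terms, the port in the selector now has offset $-3D/2$.
- Four guards per site, two at each pole, with weight $W=24M$, level 2 and offset $-d(g,g')$.
- If $s\ge2$, another $s-1$ clients of level 3 and weight $\varepsilon/(s-1)$, with the single port $(g'_1,0)$, where $\varepsilon=1/100$. If $s=1$, put $\varepsilon=0$.

Let $E$ bound the site lengths and the absolute offsets. Put $L=5WE$ and $\rho=L/8$, and add edges by the rule of Lemma 2. Fill up to $M$ nodes with leaves of weight zero, attached to a pole by edges of length $L$. Since $k=\Omega(M)$, this is possible with $M$ a constant multiple of $n$. Property (1) holds again, and $N=\Theta(m)$.

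**Lemma 9.** *Suppose that $\xi$ is the only satisfying assignment of $\varphi$. Then every optimal solution contains $x_0(P\xi)$. If $s\ge2$, it also contains $x_1(P\xi)$.*

**Proof.** Let $x^*$ be the configuration of Lemma 4. At $x^*$, the largest weighted distance of level 2 is $2L+t_1$, and those of level 3 are at least $3L$. Hence
$$\mathrm{OM}_\Lambda(x^*)=(3s-1)L+t_1+\varepsilon(3D-\eta_1)\le3ML=W\rho .$$
Let $X$ be optimal, and let $2L+T$ be its largest weighted distance of level 2. Then
$$\mathrm{OM}_\Lambda(X)\ge2L+T+\sum_{v\in V_3}d_v(X).\tag{5}$$

Every guard is within distance $\rho$ of $X$. As in Lemma 2, each site has exactly one facility $x_j$ within distance $\rho$, and this facility serves its guards. At each pole, at least one of the two guards is reached through the pole. This gives
$$d(g,x_j),\ d(g',x_j)\le d(g,g')+T/W .$$
In particular, a facility on a new edge attached at a pole is within distance $T^+$ of that pole. So the sum in (5) is at least $3(s-1)L-\varepsilon T^+$. Comparison with $x^*$ yields $T-\varepsilon T^+\le\sigma+4\varepsilon D$, whence $T<D/4$.

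For the client of a term, the distance to $X$ minus $2L$ is at most $T$. We call it the value of the term. It equals the minimum of $o\pm d(v,x_j)$ over the ports $(v,o)$. Here $x_j$ is the facility of the site of $v$, and the minus sign applies only if $x_j$ lies on the edge from $v$ to this client.

Both nodes of a variable site are poles. The clause $\chi\vee\neg\chi$ therefore puts its facility within $D/4$ of one end, and so more than $4D$ from the other. This defines an assignment. All clause terms have value below $D/4$, so this assignment satisfies $\varphi_P$ and is the extension of $\xi$. The variable port of an active term contributes more than $D$. Hence every active term takes its value at its selector port.

Let $[\alpha,\alpha']$ be the selected edge of $R_r$, and let $x$ be the facility of $R_r$. If $x$ were on the edge from $\alpha$ to its client, the edge term of $\alpha'$ would have value at least $2D-3D/2>T$. The symmetric case is excluded in the same way. Therefore $d(\alpha,x)$ and $d(\alpha',x)$ are both less than $7D/4$. All edges at $\alpha$ and $\alpha'$ have length at least $2D$, so $x$ lies on the selected edge, at some coordinate $y_r$.

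The active left and right terms have value below $D$, so they are nominal, as in (3). Thus $T\ge T_1\ge t_1$ and $y_1-\eta_1\le T-t_1$. By (2) and (5),
$$0\ge\mathrm{OM}_\Lambda(X)-\mathrm{OM}_\Lambda(x^*)\ge(T-t_1)-\varepsilon(y_1-\eta_1)\ge(1-\varepsilon)(T-t_1)\ge0 .$$
So $T=t_1$, which forces $y_0=\eta_0$. If $\varepsilon>0$, equality also forces $y_1=\eta_1$. ∎

**Theorem 10.** *Let $\Lambda_M$ be as in this section, and fix a rational $\delta\in[1,2]$. Unless NP = RP, every polynomial time FDS algorithm lists, on arbitrarily large instances with $N=\Theta(M^\delta)$,*

1. *$\Omega(N^2M^3)$ points, if $s\ge2$ for all $M$;*
2. *$\Omega(NM^2)$ points, if $s=1$ for all $M$.*

**Proof.** Suppose otherwise, and choose $m$ as in Theorem 6. In the first case, run Algorithm 2.1 with the instances of this section. In the second case, use $x_0$ in place of $x_q$ and hash only onto the $\log_2(mn^2)$ bits that encode $(u_0,u'_0,i_0,j_0)$, setting the other rows of $P$ to zero.

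By Lemmas 3 and 5, the algorithm runs in polynomial time. By Lemma 9, it finds the satisfying assignment of every formula that has exactly one. Valiant and Vazirani [16] proved that such an algorithm implies NP = RP. The restriction to three literals per clause is harmless, since encoding gates by clauses preserves the number of satisfying assignments. ∎

## 4. CONCLUSIONS

For two increasing $\lambda$-values with a long lower block, the pseudo-equilibria have the smallest worst-case order attainable in polynomial time, under the stated complexity assumptions. The one exception is the $p$-center problem, where the classical equilibria are optimal. For regular families, each further value of $\Lambda$ costs exactly a factor of order $NM^2$.

Our instances use general networks, an unbounded number of facilities, and node weights that may be zero or very large. We have not determined the optimal order for unit weights, for planar networks, or for two-valued vectors whose lower block has length $o(M)$.
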